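\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On the convergence rate of the boosted Difference-of-Convex Algorithm:
a short proof by duality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The boosted difference-of-convex algorithm (DCA) follows each DCA step by an
extrapolation along the same line. Abbaszadehpeivasti, de Klerk and Taylor
showed that this improves the worst-case rate when both convex components are
smooth and strongly convex. Their proof is a sum-of-squares certificate found
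by semidefinite programming. We give a short, elementary proof of their
theorem, with the same constant and the same range of step lengths. The key
observation is that the extrapolation is a descent step for the Toland dual
problem. The main tool is the Fenchel--Young inequality for smooth functions,
and the algebra amounts to completing a square.
\end{abstract}

\section{Introduction}
This note concerns the difference-of-convex (DC) problem
\begin{equation}\label{P}
  f_{\inf}:=\inf_{x\in\R^n} f(x), \qquad f=f_1-f_2,
\end{equation}
with convex $f_1,f_2:\R^n\to\R$. Throughout, $f_{\inf}>-\infty$; a minimizer
need not exist. We say that $\phi:\R^n\to\R$ has \emph{minimum curvature} $\mu$
when $\phi-\frac\mu2\|\cdot\|^2$ is convex, and \emph{maximum curvature} $L$
when $\frac L2\|\cdot\|^2-\phi$ is convex. If both hold, we write
$\phi\in\cF_{\mu,L}(\R^n)$. For $0\le\mu<L<\infty$ such functions are
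differentiable, so the method may be stated with gradients.

\begin{algorithm}[H]
\caption{Boosted DCA}\label{alg}
Input: $x^1\in\R^n$, $N\in\mathbb{N}$, and a step length $\alpha\in[0,1]$.
For $k=1,\dots,N$:
\begin{enumerate}
\item Compute a minimizer $y^k$ of $u\mapsto f_1(u)-\ip{\nabla f_2(x^k)}{u}$.
\item Put $d^k=y^k-x^k$ and $x^{k+1}=y^k+\alpha d^k$.
\end{enumerate}
\end{algorithm}

As usual, the subproblems are assumed to be solvable, which is automatic when
$f_1$ is strongly convex. Taking $\alpha=0$ gives the classical DCA
\cite{TaoAn}. The extra step goes back to Fukushima and Mine \cite{FM}, and was
developed under the name boosted DCA by Arag\'on Artacho, Fleming and Vuong
\cite{AFV}.

\subsection*{Contributions of this paper}
We give a new proof of the following result of Abbaszadehpeivasti, de Klerk and
Taylor.

\begin{theorem}[Theorem 1 in \cite{AKT}]\label{thm:main}
Suppose that $f_1,f_2\in\cF_{\mu,L}(\R^n)$ with $0\le\mu<L<\infty$, and put
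$\kappa:=\mu/L$. If $0\le\alpha\le\min\{1,2\kappa\}$, then the iterates of
Algorithm~\ref{alg} satisfy
\[
  \min_{1\le k\le N+1}\frac{\|\nabla f(x^k)\|^2}{L}
  \le\frac{f(x^1)-f_{\inf}}{(1+\kappa\alpha)N+\frac{1}{2(1-\kappa)}}.
\]
\end{theorem}

The case $\alpha=0$ is contained in \cite[Theorem 3.1]{AKZ}. For $\alpha>0$,
the only earlier proof that we know of is the one in \cite{AKT}. It adds five
interpolation inequalities for $\cF_{\mu,L}(\R^n)$, with multipliers inferred
from numerical solutions of semidefinite programs. The remainder, a quadratic
form in four independent vectors, is then identified with a sum of three
squares whose coefficients are rational functions of $\alpha$, $\mu$ and $L$.

The proof below needs no such certificate. It splits the decrease of $f$ in one
iteration into three terms and bounds each separately. Two of them are
Fenchel--Young gaps, whose bounds do not involve $\alpha$ or $\mu$. The third
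is the decrease of the dual objective caused by the extra step. We show that it
is at least $\alpha\mu\|d^k\|^2$, and this accounts for the whole gain from
boosting.

\subsection*{Outline of this paper}
Section~\ref{sec:conj} recalls the facts on conjugate functions that we need,
and Section~\ref{sec:proof} contains the proof of Theorem~\ref{thm:main}.
Section~\ref{sec:concl} relates the argument to earlier work. The appendix,
which the proof does not use, verifies that the bound is attained for all
admissible parameters, as conjectured in \cite{AKT}.

\section{Conjugate functions}\label{sec:conj}
If $\phi\in\cF_{\mu,L}(\R^n)$ with $0\le\mu<L<\infty$, then $\nabla\phi$ is
$L$-Lipschitz \cite[Theorem 2.1.5]{Nes}, and the two curvature conditions give
\begin{equation}\label{eq:quad}
  \tfrac\mu2\|w-u\|^2\le\phi(w)-\phi(u)-\ip{\nabla\phi(u)}{w-u}
  \le\tfrac L2\|w-u\|^2\qquad\forall u,w\in\R^n .
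\end{equation}
The conjugate of a function $\phi$ is $\phi^*(s):=\sup_w\{\ip sw-\phi(w)\}$.
If $\phi$ is convex and differentiable and $s=\nabla\phi(u)$, the supremum is
attained at $w=u$. Hence
\begin{equation}\label{eq:FY}
  \phi(u)+\phi^*(s)=\ip su\qquad\text{for } s=\nabla\phi(u).
\end{equation}
For general $s$, one has the following standard sharpening of the
Fenchel--Young inequality. It does not require convexity.

\begin{lemma}\label{lem:FY}
Let $\phi$ be differentiable with maximum curvature $M>0$. Then
\[
  \phi(u)+\phi^*(s)-\ip su\ge\tfrac1{2M}\|s-\nabla\phi(u)\|^2
  \qquad\forall u,s\in\R^n .
\]
\end{lemma}
\begin{proof}
Let $r=s-\nabla\phi(u)$ and $w=u+r/M$. Maximum curvature $M$ gives the upper
bound in \eqref{eq:quad} with $M$ in place of $L$, so
\[
  \phi^*(s)\ge\ip sw-\phi(w)
  \ge\ip su-\phi(u)+\tfrac1M\|r\|^2-\tfrac1{2M}\|r\|^2 . \qedhere
\]
\end{proof}

We will work with the function
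\[
  F:=f_2^*-f_1^*,
\]
the objective of Toland's dual of problem \eqref{P}; see \cite{Tol}. Only its
definition is needed.

\section{Sublinear convergence via dual descent}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first reduce the theorem to an inequality for one iteration, then reduce
that inequality to a decrease of $F$, and finally prove this decrease.

\paragraph{Part 1: reduction to one iteration.}
Write $(x,y,z,d)$ for $(x^k,y^k,x^{k+1},d^k)$. As in \cite{AKT}, it is enough
to show that, for each $k$,
\begin{equation}\label{eq:step}
  f(x)-f(z)\ge\Big(\frac12+\kappa\alpha\Big)\frac{\|\nabla f(x)\|^2}{L}
  +\frac12\,\frac{\|\nabla f(z)\|^2}{L}.
\end{equation}
To see this, let $m$ be the minimum in the theorem. By \eqref{eq:step},
$f(x^1)-f(x^{N+1})\ge(1+\kappa\alpha)Nm$. The function $f$ has maximum
curvature $L-\mu$, and $f^*(0)=-f_{\inf}$, so Lemma~\ref{lem:FY} with $s=0$
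gives
\[
  f(x^{N+1})-f_{\inf}\ge\frac{\|\nabla f(x^{N+1})\|^2}{2(L-\mu)}
  \ge\frac{m}{2(1-\kappa)}.
\]
The sum of these two estimates is the theorem.

\paragraph{Part 2: passing to the dual.}
The optimality condition for $y$ is $\nabla f_1(y)=\nabla f_2(x)$. Put
\[
  q:=\nabla f_1(y)=\nabla f_2(x),\qquad p:=\nabla f_1(z).
\]
Both conjugates are finite at $q$, by \eqref{eq:FY}. They are also finite at
$p$, because either $\mu>0$, or else $\alpha=0$ and $p=q$. By \eqref{eq:FY} and
Lemma~\ref{lem:FY},
\begin{align}
  f(x)-F(q)&=f_1(x)+f_1^*(q)-\ip qx\ \ge\ \tfrac1{2L}\|\nabla f(x)\|^2,
  \label{eq:in}\\
  F(p)-f(z)&=f_2(z)+f_2^*(p)-\ip pz\ \ge\ \tfrac1{2L}\|\nabla f(z)\|^2.
  \label{eq:out}
\end{align}
In Part 3 we prove that
\begin{equation}\label{eq:dual}
  F(q)-F(p)\ \ge\ \alpha\mu\|d\|^2 .
\end{equation}
Adding \eqref{eq:in}, \eqref{eq:out} and \eqref{eq:dual} gives \eqref{eq:step},
since $\|\nabla f(x)\|=\|\nabla f_1(x)-\nabla f_1(y)\|\le L\|d\|$.

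\paragraph{Part 3: the extra step decreases the dual objective.}
If $\alpha=0$, then $p=q$ and \eqref{eq:dual} is trivial. So let $\alpha>0$,
which forces $\mu>0$. Move the origin to $y$, subtract $\ip q\cdot$ from both
$f_1$ and $f_2$, and add a suitable constant to each. This replaces $F$ by
$F(q+\cdot)$ plus a constant, and $(q,p)$ by $(0,p-q)$, so it does not affect
\eqref{eq:dual}. We may therefore assume that
\[
  y=0,\qquad q=0,\qquad f_1(y)=f_2(x)=0 .
\]
Then $x=-d$ and $z=\alpha d$, and $F(q)=0$ by \eqref{eq:FY}. Define
\[
  h:=f_1-\tfrac\mu2\|\cdot\|^2\in\cF_{0,L-\mu}(\R^n),\qquad
  v:=\nabla h(z)=p-\mu z .
\]
By \eqref{eq:quad} we have $f_2\ge\frac\mu2\|\cdot+d\|^2$. Taking conjugates in
this inequality, and applying \eqref{eq:FY} to $f_1$, we get
\[
  f_2^*(p)\le\tfrac1{2\mu}\|p\|^2-\ip pd,\qquad
  f_1^*(p)=\ip pz-\tfrac\mu2\|z\|^2-h(z).
\]
Subtract, complete the square, and substitute $p=v+\alpha\mu d$:
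\[
  F(p)\le\tfrac1{2\mu}\|p-\mu z\|^2+h(z)-\ip pd
  =\Big[\tfrac1{2\mu}\|v\|^2+h(z)-\ip vd\Big]-\alpha\mu\|d\|^2 .
\]
It remains to show that the bracket is nonpositive. We have $h(0)=0$ and
$\nabla h(0)=0$, and hence $h^*(0)=0$. Lemma~\ref{lem:FY}, applied to $h$ with
$(u,s)=(z,0)$ and with $(u,s)=(0,v)$, shows that $h(z)$ and $h^*(v)$ are both
at least $\frac{\|v\|^2}{2(L-\mu)}$. By \eqref{eq:FY}, their sum is
$\ip vz=\alpha\ip vd$. Therefore
\begin{equation}\label{eq:last}
  \alpha\big(\ip vd-h(z)\big)=(1-\alpha)h(z)+h^*(v)
  \ \ge\ \frac{2-\alpha}{2(L-\mu)}\|v\|^2\ \ge\ \frac{\alpha}{2\mu}\|v\|^2,
\end{equation}
where the first inequality uses $\alpha\le1$ and the second uses
$\alpha L\le2\mu$. Dividing by $\alpha$ shows that the bracket is nonpositive.
This proves \eqref{eq:dual}, and with it the theorem.
\end{proof}

\section{Conclusion and discussion}\label{sec:concl}
The proof follows one iteration along the chain
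\[
  f(x^k)\ \ge\ F\big(\nabla f_1(y^k)\big)\ \ge\
  F\big(\nabla f_1(x^{k+1})\big)\ \ge\ f(x^{k+1}).
\]
For the classical DCA the two middle terms coincide. The reason that boosting
separates them is that, for $\mu>0$, the map $\nabla f_i^*$ is the inverse of
$\nabla f_i$. Thus $\nabla F(q)=x-y=-d$, and the update $z=y+\alpha d$ reads
\[
  \nabla f_1^*(p)=\nabla f_1^*(q)-\alpha\nabla F(q).
\]
This is a mirror descent step on $F$ with step length $\alpha$. The two upper
bounds on $\alpha$ in Theorem~\ref{thm:main} correspond to the two inequalities
in \eqref{eq:last}.

Several ingredients come from earlier work. The interlacing of primal and dual
values for the classical DCA is due to Pham Dinh and Le Thi \cite{TaoAn}. Faust
et al.\ \cite{FFS} simplified the analysis of that method by means of Bregman
divergences, and Oikonomidis et al.\ \cite{OLP} by means of gap functions;
\eqref{eq:in} and \eqref{eq:out} are estimates of the same kind. Other
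simplified analyses without boosting were given by Rotaru et al.\ \cite{RPG}
and by Gratton and Toint \cite{GT}. Subtracting the minimum curvature and
conjugating are the operations by which Taylor et al.\ \cite{THG} derive their
interpolation conditions. The statement of \eqref{eq:step}, and its use in
Part~1, are from \cite{AKT}, and the weights $1-\alpha$ and $1$ that arise in
\eqref{eq:last} are $\alpha$ times two of the multipliers found there. What is
new, to our knowledge, is the dual estimate \eqref{eq:dual} and the resulting
derivation of \eqref{eq:step}.

We leave two questions open.
\begin{enumerate}
\item What is the exact worst case when $\alpha>\min\{1,2\kappa\}$? The bounds
\eqref{eq:in} and \eqref{eq:out} remain valid there, but \eqref{eq:last} need
not.
\item Bounds for components with different curvature parameters are asked for
in \cite{AKT}. For which such parameters does the splitting above give a tight
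bound?
\end{enumerate}

\section*{Appendix}
The following functions are those in the appendix of \cite{AKT}, up to
reflection, scaling, additive constants and the choice of the unbounded pieces.
That paper checks equality in Theorem~\ref{thm:main} for one choice of the
parameters and conjectures it in general. We supply the verification.

\begin{example}
Let $\mu,L,\alpha,N$ be as in Theorem~\ref{thm:main}, and put
$t_k:=(k-1)(1+\alpha)$. Let $f_1,f_2\in\cF_{\mu,L}(\R)$ be the continuously
differentiable, piecewise quadratic functions with $f_1(0)=f_2(0)=0$,
$f_1'(0)=-L$, $f_2'(0)=0$ and, away from the breakpoints,
\[
  f_1''=\begin{cases}\mu&\text{on }\bigcup_{k=1}^N(t_k+1,t_{k+1}),\\
                     L&\text{elsewhere},\end{cases}
  \qquad
  f_2''=\begin{cases}L&\text{on }\bigcup_{k=1}^N(t_k+\alpha,t_{k+1}),\\
                     \mu&\text{elsewhere}.\end{cases}
\]
For $1\le k\le N$, both $f_1'$ and $f_2'$ increase by $L+\alpha\mu$ over
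$[t_k,t_{k+1}]$. Hence $f'(t_k)=-L$ for $k\le N+1$, and
$f_1'(t_k+1)=f_1'(t_k)+L=f_2'(t_k)$ for $k\le N$. Started at $x^1=0$,
Algorithm~\ref{alg} therefore produces $y^k=t_k+1$ and $x^k=t_k$, and the
left-hand side in Theorem~\ref{thm:main} equals $L$.

On $[t_k,t_{k+1}]$, the region under the graph of $f'+L$ is a trapezoid of
height $\alpha(L-\mu)$ with parallel sides $1+\alpha$ and $1-\alpha$. So
$f'\le0$ on this interval, and
\[
  f(t_k)-f(t_{k+1})=(1+\alpha)L-\alpha(L-\mu)=(1+\kappa\alpha)L .
\]
Outside $[0,t_{N+1}]$ we have $f''=L-\mu$. Thus $f$ is minimized at
$t_{N+1}+L/(L-\mu)$, and $f(t_{N+1})-f_{\inf}=\frac{L}{2(1-\kappa)}$. The
right-hand side in Theorem~\ref{thm:main} therefore equals $L$ as well.
\end{example}

\end{document}
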